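\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\assumption}[2]{\par\medskip\noindent\textbf{Assumption #1.} #2\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wick}[1]{\mathopen{:}\,#1\,\mathclose{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\normalsize\bfseries HIGHER-ORDER MINIMUM DISTANCE ESTIMATION\\ WITH MANY INSTRUMENTS AND MANY REGRESSORS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the linear instrumental variables model with numbers of instruments and regressors proportional to the sample size, Koles\'ar (2018) found the best estimator based on two matrices of second moments. I construct an estimator that is never asymptotically less precise. If the errors have $2p$ moments, it is strictly more precise whenever a cumulant of order three to $p$ is non-zero. The design is arbitrary up to a leverage condition, and the gain persists in balanced designs and under elliptical errors. For designs made of small groups, and light-tailed errors with an unknown density, I also determine the local asymptotic minimax risk over all estimators. Minimum distance estimators of increasing order approach this bound, which can be an arbitrarily small fraction of the variance of Koles\'ar's estimator.

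\medskip\noindent\textbf{Keywords:} Many Instruments, Many Regressors, Minimum Distance, Non-Normal Errors, Incidental Parameters, Efficiency Bound.
\end{abstract}

\section{Introduction}

This paper asks how precisely the coefficient $\beta$ on an endogenous regressor can be estimated when the number of instruments $k_n$, and possibly the number of exogenous regressors $\ell_n$, is proportional to the sample size $n$, as in Bekker (1994) and Anatolyev (2013). The design is fixed, no sparsity is assumed, and the errors are i.i.d.\ with an unknown distribution. Leverage does not vanish in this regime. The individual errors therefore cannot be estimated consistently, which blocks the usual route to adaptive estimation.

The sharpest result I know for this model is due to Koles\'ar (2018). He summarizes the data by the second moments of the fitted values, $T$, and of the residuals, $S$. His efficient minimum distance (EMD) estimator is optimal among smooth functions of $(S,T)$. It can improve on limited information maximum likelihood (LIML), although not when leverages are constant or the errors are elliptical. This leaves open whether other estimators do better, and what the best achievable variance is. I give two results.

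First, I show that the reduction to $(S,T)$ loses information under every non-normal error distribution that has all moments. I add moment conditions stating that jackknifed fitted values are uncorrelated with certain polynomials in the residuals. The resulting estimator of order $p$ needs $2p$ moments, comes with consistent standard errors, and is strictly more efficient than EMD if any cumulant of order $3,\dots,p$ is non-zero (Proposition~\ref{p:gain}). With the eight moments that Koles\'ar assumes, any skewness or excess kurtosis yields a gain. I add one condition on leverage, and show by example that some such condition is needed. The same construction improves his estimator for models with heterogeneous effects.

Second, I find the efficiency bound in grouped designs, such as judge designs or designs that interact an instrument with cell indicators. Minimum distance estimation from all within-group moments up to order $p$ has a variance $\V_p$ that decreases to a limit $\V^*$. No estimator can do better than $\V^*$ locally uniformly (Proposition~\ref{p:bound}). Optimality among functions of $(S,T)$ is thus replaced by optimality among all estimators.

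Two lines of earlier work are relevant. The first concerns efficiency in instrumental variables models. Optimality properties of LIML with many instruments are established by Hahn (2002) and Chioda and Jansson (2009) for normal errors, and by Anderson, Kunitomo and Matsushita (2010) for elliptical errors within a class based on second moments. Cattaneo, Crump and Jansson (2012) adapt to non-normal errors with a fixed number of instruments. S{\o}lvsten (2020) improves on LIML under many instruments and thick tails by transforming the structural residuals, and proves optimality within his class of estimators. Those residuals no longer estimate the structural errors when $\ell_n$ is proportional to $n$. His estimators are subject to the bound of Proposition~\ref{p:bound} in grouped designs, but I do not rank them against mine in other designs. Grouped designs are studied by Bekker and van der Ploeg (2005), and by van der Laan, Kallus and Bibaut (2025), whose efficiency theory does not impose a common error distribution. Bickel and Ritov (1987) obtain the bound in the related errors-in-variables model with normal errors.

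The second line supplies tools. Kagan, Linnik and Rao (1965) showed that functions of residuals improve on the sample mean unless the errors are normal, and Proposition~\ref{p:gain} is a result of that kind. Higher moments are used for efficiency in low-dimensional regression by Newey (1988) and Im and Schmidt (2008), and in errors-in-variables models by Geary (1942) and Erickson, Jiang and Whited (2014). I use the jackknife matrix of Koles\'ar (2013). Inverting a Hadamard power of the residual projection follows Hartley, Rao and Kiefer (1969) and Cattaneo, Jansson and Newey (2018).

Section~\ref{s:setup} describes the model. Section~\ref{s:general} treats general designs, Section~\ref{s:group} treats grouped designs, and Section~\ref{s:concl} concludes. All proofs are in the appendix.

\section{Setup}\label{s:setup}

\subsection{Model and assumptions}

Let $Y=(y\;\;x)\in\R^{n\times2}$ collect the outcome and the endogenous regressor. The reduced form is
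\begin{equation}\label{e:rf}
Y=Z\Pi_n+W\Psi_n+V .
\end{equation}
The instruments $Z\in\R^{n\times k_n}$ and regressors $W\in\R^{n\times\ell_n}$ are non-random, $W$ has full column rank, $Z'Z=I$ and $Z'W=0$. The rows of $V$ are $v_i'$. Put $\Theta=Z\Pi_n$, with rows $\Theta_i'$, and $\Xi_n=\Theta'\Theta/n$. Define
\[
P=ZZ',\quad M=I-P-W(W'W)^{-1}W',\quad \nu=\frac{k_n}{n-k_n-\ell_n},\quad H=P-\nu M,
\]
and let $h=\diag(H)\in\R^n$. I write $\|\cdot\|$ for the Euclidean and spectral norms, $\iota$ for a vector of ones, and $e_1,e_2$ for the first two unit vectors. The next three assumptions are those of Koles\'ar (2018), in the case $\alpha_k>0$.

\assumption{PR}{$\Pi_n=\pi_na'$, where $a=(\beta,1)'$.}

\assumption{MI}{$k_n/n\to\alpha_k>0$ and $\ell_n/n\to\alpha_\ell\ge0$, with $\alpha_k+\alpha_\ell<1$. Also $\Xi_n\to\Xi$ with $\Xi_{22}>0$, and $\max_i\|\Theta_i\|=o(\sqrt n)$.}

\assumption{RC}{The $v_i$ are i.i.d.\ with mean zero, positive definite variance $\Omega$ and eight moments. The sequences $h'h/n$ and $\Theta'h/n$ converge.}

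To learn about higher cumulants, part of the sample must have informative residuals. For $\I\subseteq\{1,\dots,n\}$, let $R$ be the orthogonal projection onto the vectors that are supported on $\I$ and orthogonal to $Z$ and $W$. Thus $RY$ contains the least squares residuals from the subsample $\I$, and $R=M$ if $\I$ is the whole sample. Let $N_d$ be the matrix with entries $R_{ij}^d$.

\assumption{L}{There are $c>0$ and non-random sets $\I=\I_n$ such that $\sum_{i\in\I}P_{ii}\ge cn$ and the eigenvalues of the $\I\times\I$ block of $N_2$ are at least $c$.}

Since $R_{ii}^2-\sum_{j\ne i}R_{ij}^2=R_{ii}(2R_{ii}-1)$, Gershgorin's theorem gives the eigenvalue condition if the leverages in the subsample regression are bounded above by a constant below $1/2$. In a judge design, it is enough that a positive fraction of judges have at least three cases. Koles\'ar's estimator of the third moments also needs a condition of this type, since it divides by $\sum_{ij}M_{ij}^3$, which is zero if every judge has two cases.

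\subsection{Estimators based on second moments}

Let $T=Y'PY/n$ and $S=Y'MY/(n-k_n-\ell_n)$. The matrix $\hat\Xi=T-(k_n/n)S=Y'HY/n$ is unbiased for $\Xi_n$. Koles\'ar (2018, Section~4) shows that LIML minimizes a weighted distance between $\hat\Xi$ and $\Xi_{22}aa'$, and defines EMD by using the inverse of the estimated variance of $\hat\Xi$ as the weight.\footnote{The limit of this variance is non-singular under Assumption L. The off-diagonal part of $V'HV$ is uncorrelated with the remaining terms of $Y'HY$, and $\sum_{j\ne i}H_{ij}^2\ge P_{ii}M_{ii}\ge P_{ii}R_{ii}$.} Without Assumption PR, he estimates $\beta_n=\Xi_{12,n}/\Xi_{22,n}$ by the unrestricted minimum distance (UMD) estimator $\hat\Xi_{12}/\hat\Xi_{22}$.

Let $\tilde\beta$ be EMD or LIML, with Assumption PR imposed, or UMD, with or without it. By the delta method,
\begin{equation}\label{e:lin}
\tilde\beta-\beta_n=U_0+o_p(n^{-1/2}),\qquad U_0=\tr\bigl(C(\hat\Xi-\Xi_n)\bigr),
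\end{equation}
where the symmetric matrix $C$ has a consistent plug-in estimator $\hat C$. With $\beta=\lim\beta_n$, it satisfies
\begin{equation}\label{e:C}
a'Ca=0,\qquad 2\,\Xi_{22}\,a'Ce_1=1,
\end{equation}
because each estimator returns $\beta$ when $\hat\Xi=\Xi_{22}aa'$. Writing $C$ in the basis $(a,e_1)$ shows that it is non-singular. Let $\tilde\V=\lim n\var(U_0)$ be the asymptotic variance of $\tilde\beta$, denoted $\V_{\rm EMD}$ in the case of EMD.

\section{Estimation and inference in general designs}\label{s:general}

\subsection{Higher-order moment conditions}

Fix $p\ge3$ and suppose $\E\|v_i\|^{2p}<\infty$. Let $\kappa_d$ be the $d$th cumulant tensor of $v_i$, and write $\kappa_d[t^d]$ for its value when all $d$ arguments equal $t\in\R^2$. Put $\kappa=(\kappa_2,\dots,\kappa_{2p})$ and $K(t)=\sum_{d=2}^{2p}\kappa_d[t^d]/d!$. With $\hat v_i'$ denoting the $i$th row of $RY$, define the power series
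\[
\mathcal E_i(t;\kappa)=\exp\Bigl(t'\hat v_i-\sum_jK(R_{ij}t)\Bigr).
\]
Its terms of degree $1,\dots,2p$ have mean zero. I define $\hat\kappa_2,\dots,\hat\kappa_{2p}$ recursively by setting the degree-$d$ part of $\sum_i\mathcal E_i(t;\hat\kappa)$ to zero. This equation is linear in $\hat\kappa_d[t^d]$, with coefficient $-\iota'N_d\iota/d!$.

The instruments for the new moment conditions are built from three matrices, each with zero rows outside $\I$. The first, $N_d^+$, is the inverse of the $\I\times\I$ block of $N_d$, padded with zeros. The second, $J$, subtracts the mean over $\I$. The third is the jackknife matrix
\[
A_{ij}=P_{ij}-P_{ii}R_{ij}/R_{ii},\qquad i\in\I,
\]
which has a zero diagonal and satisfies $AW=0$. Let $B_d=N_d^+JA$ and $\tilde h_d=N_d^+Jh$. For $d=2,\dots,p-1$, let $U_d(\kappa)$ collect the coefficients of degree $d$ in the $\R^3$-valued series
\begin{equation}\label{e:U}
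\frac1n\sum_i\begin{pmatrix}(B_dY)_i-\sum_jB_{d,ij}\nabla K(R_{ij}t)\\ \tilde h_{d,i}\end{pmatrix}\mathcal E_i(t;\kappa),
\end{equation}
where $(B_dY)_i$ is the $i$th row, written as a column. Stack these into $U(\kappa)$. For example, the first two coordinates for $d=2$ are, up to a factor $1/2$ and a term of order $1/n$,
\[
\frac1n\sum_i\Bigl\{(B_2Y)_i\bigl[(t'\hat v_i)^2-R_{ii}\,t'\Omega t\bigr]-2(B_2R)_{ii}\,(t'\hat v_i)\,\Omega t\Bigr\}.
\]

Let $\tilde\V_n=n\var(U_0)$, $\gamma_n=n\cov(U(\kappa),U_0)$ and $\Sigma_n=n\var(U(\kappa))$. Formula~\eqref{e:cov} in the appendix writes their entries as known polynomials in $\kappa$, $C$ and $\Theta$, of degree at most two in $\Theta$. To estimate them, substitute $\hat\kappa$ and $\hat C$, replace $\Theta$ by $PY$ in the linear terms, and replace each quadratic term $\Theta'\Gamma\Theta$ by $Y'P\Gamma PY-\tr(P\Gamma)S$. Call the results $\hat\V_0$, $\hat\gamma$ and $\hat\Sigma$.

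\begin{lemma}\label{l:moments}
Suppose Assumptions MI, RC and L hold, and $\E\|v_i\|^{2p}<\infty$.
\begin{enumerate}
\item[(i)] $\E U(\kappa)=0$, and the variance of $\sqrt n(U_0,U(\kappa)')'$ is bounded. Along any subsequence on which this variance converges, the vector converges to the corresponding centered normal law.
\item[(ii)] $U(\hat\kappa)=U(\kappa)+O_p(1/n)$.
\item[(iii)] $\hat\V_0-\tilde\V_n$, $\hat\gamma-\gamma_n$ and $\hat\Sigma-\Sigma_n$ are $o_p(1)$.
\end{enumerate}
\end{lemma}

By part (ii), estimating the cumulants has no first-order effect, although each residual remains contaminated by the errors of other observations.

\subsection{The efficiency gain}

Minimizing the weighted distance of $(\tilde\beta-\beta,U(\hat\kappa)')'$ from zero leads to the higher-order minimum distance estimator
\begin{equation}\label{e:hmd}
\hat\beta_{{\rm HMD},p}=\tilde\beta-\hat\lambda'U(\hat\kappa),\qquad \hat\lambda=(\hat\Sigma+c_0I)^{-1}\hat\gamma .
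\end{equation}
The fixed constant $c_0>0$ guards against redundant moments. One may take $c_0=0$ if the eigenvalues of $\Sigma_n$ are bounded away from zero. Put $\lambda_n=(\Sigma_n+c_0I)^{-1}\gamma_n$ and
\[
\V_{p,n}=\tilde\V_n-\gamma_n'(\Sigma_n+c_0I)^{-1}\gamma_n-c_0\|\lambda_n\|^2 .
\]

\begin{proposition}\label{p:gain}
Suppose the conditions of Lemma~\ref{l:moments} hold.
\begin{enumerate}
\item[(i)] Along any subsequence on which $\V_{p,n}\to\V$, we have $\sqrt n(\hat\beta_{{\rm HMD},p}-\beta_n)\Rightarrow\mathcal N(0,\V)$ and $\V\le\tilde\V$. The plug-in estimator of $\V_{p,n}$ is consistent.
\item[(ii)] If $\kappa_d\ne0$ for some $3\le d\le p$, then $\limsup_n\V_{p,n}<\tilde\V$.
\item[(iii)] If the errors are normal, then $\V_{p,n}\to\tilde\V$.
\end{enumerate}
\end{proposition}

Taking $p=4$ requires no moments beyond Assumption RC. The estimator is then strictly more efficient than EMD whenever a third or fourth cumulant is non-zero. This includes every case in which EMD improves on LIML. It also includes cases in which EMD does not, such as balanced designs with skewed errors, or multivariate $t$ errors with more than eight degrees of freedom. If all moments exist, some $p$ gives a strict gain if and only if the errors are not normal. The estimator uses the design only through projection matrices, so it is invariant to rotations of the instruments, as EMD is.

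Assumption L cannot simply be dropped. Let $Z=(I_{k_n}\;\;0)'$, with no regressors. Let $v_{2i}$ have any distribution with mean zero, unit variance and eight moments, and draw the $\pi_{n,i}$ independently from the same distribution. Consider the submodel with slope $\beta+\delta$ and $v_{1i}=\epsilon_i+(\beta-\delta\vartheta)v_{2i}$, where $\epsilon_i$ is an independent standard normal and $\vartheta$ is a constant. By symmetry, $\E[\pi_{n,i}\mid x_i]=\E[v_{2i}\mid x_i]=x_i/2$ for $i\le k_n$. The score for $\delta$ is therefore $(1-\vartheta)\epsilon_ix_i/2$ for $i\le k_n$, and $-\vartheta\epsilon_ix_i$ otherwise. At the least favorable $\vartheta$, the inverse information per observation tends to $2/\alpha_k+1/(1-\alpha_k)$. This is the asymptotic variance of LIML, so no regular estimator improves on LIML here.

\section{The efficiency bound in grouped designs}\label{s:group}

\subsection{Minimum distance estimation from group moments}

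Suppose the sample splits into groups, each belonging to one of finitely or countably many types $r=1,2,\dots$. A group $j$ of type $r$ has $n_r$ observations and its own coefficients:
\begin{equation}\label{e:group}
Y_j=Z_r\pi_ja'+W_r\Psi_j+V_j,\qquad \pi_j\in\R^{k_r},\quad k_r\ge1 .
\end{equation}
Here $Z_r'Z_r=I$, $Z_r'W_r=0$, and $W_r$ has full column rank or is absent. Let $M_r$ be the projection off $(Z_r\;\;W_r)$. The rows of the $V_j$ are i.i.d.\ with distribution $F$.

I allow two mean restrictions. In the first, $F$ has mean zero. In the second, $\iota$ lies in the span of every $Z_r$, and $F$ has mean $(\psi,0)'$ with $\psi$ unknown. The second covers the judge design with a common intercept.

Let $m_{r,n}$ be the number of groups of type $r$, and $G_{r,n}$ the empirical distribution of their coefficients $\pi_j$, which remain non-random. Efficiency is assessed near a base point $(\beta,F,G_1,G_2,\dots)$.

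\assumption{G}{(i) $m_{r,n}/n\to\rho_r>0$ and $\sum_r\rho_rn_r=1$. (ii) The diagonal entries of every $M_r$ are positive, and those of $M_1$ exceed $1/2$. (iii) $F$ has a density, each of $F,G_1,G_2,\dots$ has a finite exponential moment of some positive order, and $G_1$ is not a point mass.}

The density need not be smooth, and its characteristic function may have zeros.

Let $X_j$ be the projection of $Y_j$ on $\mathcal X_r=\{\Lambda\in\R^{n_r\times2}:W_r'\Lambda=0\}$, with inner product $\langle\Lambda,X\rangle=\tr(\Lambda'X)$. Write $\E_r$ and $\var_r$ for moments of $X_j$ when $\pi_j$ is drawn from $G_r$. If $\varphi_0$ and $\varphi_r$ are the characteristic functions of $F$ and $G_r$, then
\begin{equation}\label{e:cf}
\E_re^{\ii\langle\Lambda,X\rangle}=\varphi_r(Z_r'\Lambda a)\prod_{i=1}^{n_r}\varphi_0(\Lambda_i),\qquad\Lambda\in\mathcal X_r,
\end{equation}
where $\Lambda_i'$ is the $i$th row of $\Lambda$.

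Fix $p\ge2$. Let $\phi_r(X)$ list the monomials of degree $1,\dots,p$ in the coordinates of $X$ in a basis of $\mathcal X_r$. Let $\hat\mu$ stack the averages of $\phi_r(X_j)$ over groups of type $r$, for $r\le p$. Let $\theta$ consist of $\beta$, followed by the unrestricted moments up to order $p$ of $F$ and of $G_r$, $r\le p$. Expanding \eqref{e:cf} expresses the stacked means $\E_r\phi_r$ as a polynomial $\mu(\theta)$. With non-random coefficients, $\E\hat\mu=\mu(\theta_n)$ exactly, where $\theta_n$ uses $G_{r,n}$ in place of $G_r$.

Let $D=\partial\mu/\partial\theta'$, and let $\Delta$ be block diagonal with blocks $\var_r(\phi_r)/\rho_r$. The appendix constructs a smooth map $\chi$ with $\chi(\mu(\theta))=\theta$. Starting from $\tilde\theta=\chi(\hat\mu)$, define the grouped minimum distance estimator
\[
\hat\beta_{{\rm GMD},p}=e_1'\bigl[\tilde\theta+(\hat D'\hat\Delta^{-1}\hat D)^{-1}\hat D'\hat\Delta^{-1}(\hat\mu-\mu(\tilde\theta))\bigr].
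\]
Here $\hat D=D(\tilde\theta)$, and the blocks of $\hat\Delta$ are the sample variances of $\phi_r(X_j)$ multiplied by $n/m_{r,n}$. Put
\[
\V_p=e_1'(D'\Delta^{-1}D)^{-1}e_1=\min\{\lambda'\Delta\lambda:D'\lambda=e_1\}.
\]
A vector $\lambda$ that is feasible at order $p$ remains feasible at order $p+1$ when padded with zeros. Hence $\V_p$ decreases to a limit $\V^*$.

\subsection{Optimality among all estimators}

Let $d_q$ be the Wasserstein distance of order $q\ge2$. Let $\mathcal B_n(q,\eta)$ be the set of parameter values $(\bar\beta,\bar F,\{\pi_j\},\{\Psi_j\})$ in which $\bar F$ obeys the mean restriction and
\[
|\bar\beta-\beta|\le\eta,\qquad d_q(\bar F,F)\le\eta,\qquad d_q(G_{r,n},G_r)\le\eta\quad\text{for }r\le q .
\]
Let $L\ge0$ be a bounded, continuous, even loss function that is non-decreasing on $[0,\infty)$. Let $\mathcal R(\V)$ be its expectation under $\mathcal N(0,\V)$.

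\begin{proposition}\label{p:bound}
Suppose Assumption G holds.
\begin{enumerate}
\item[(i)] If $q>2p$, then
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal B_n(q,\eta)}\E L\bigl(\sqrt n(\hat\beta_{{\rm GMD},p}-\bar\beta)\bigr)=\mathcal R(\V_p).
\]
For small $\eta$, the $t$-statistic based on $e_1'(\hat D'\hat\Delta^{-1}\hat D)^{-1}e_1$ is asymptotically standard normal, uniformly over $\mathcal B_n(q,\eta)$.
\item[(ii)] For every $q\ge2$, every $\eta>0$ and every sequence of estimators $\hat\beta_n$,
\[
\liminf_{n\to\infty}\sup_{\mathcal B_n(q,\eta)}\E L\bigl(\sqrt n(\hat\beta_n-\bar\beta)\bigr)\ge\mathcal R(\V^*).
\]
\end{enumerate}
\end{proposition}

Thus the local asymptotic minimax risk tends to $\mathcal R(\V^*)$ as $\eta\downarrow0$ and then $q\to\infty$. The estimator $\hat\beta_{{\rm GMD},p}$ uses no knowledge of $F$ or the $G_r$, and comes within any given margin of this risk when $p$ is large enough.

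The difficulty in part (ii) is that the least favorable direction for the moment problem is only a sequence of numbers, which need not be the moments of any perturbation of $F$ and $G_r$. The proof uses the residuals within groups to show that these numbers are the Taylor coefficients of analytic functions. After a small amount of smoothing, such functions define valid parametric submodels.

For the comparison with EMD, let $\V_{\rm EMD}$ be its variance along sequences with $d_2(G_{r,n},G_r)\to0$.

\begin{corollary}\label{c:compare}
Suppose Assumption G holds with finitely many types.
\begin{enumerate}
\item[(i)] If $F$ is not normal, then $\V^*<\V_{\rm EMD}$.
\item[(ii)] In the judge design with a common intercept and equal caseloads $n_1\ge3$, suppose that $\epsilon_i=v_{1i}-\beta v_{2i}$ is independent of $v_{2i}$. Then for every polynomial $f$ with $\E f'(\epsilon_i)\ne0$,
\[
\frac{\V^*}{\V_{\rm EMD}}\le\frac{\var(f(\epsilon_i))}{\var(\epsilon_i)\,(\E f'(\epsilon_i))^2}.
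\]
\end{enumerate}
\end{corollary}

Part (ii) uses a moment condition of the kind studied by S{\o}lvsten (2020). If $\epsilon_i$ is a random sign plus a small normal disturbance and $f(x)=x^3-x$, the right-hand side is arbitrarily close to zero.

\section{Conclusion}\label{s:concl}

Non-normality of the errors can be exploited even when instruments and regressors are so numerous that individual errors cannot be recovered. Under a leverage condition, a non-zero higher cumulant gives a feasible improvement on the best estimator based on $(S,T)$. In grouped designs, moments of increasing order capture all the available information. I have not determined the bound for designs without a group structure, and I do not claim that the estimator \eqref{e:hmd} is efficient in them. That bound, and a data-driven choice of $p$, remain open.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmata}

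For a random vector $\xi$ with formal cumulant generating function $K_\xi$, the Wick product $\wick{\xi_1\cdots\xi_d}$ is the coefficient on $t_1\cdots t_d$ in $\exp(t'\xi-K_\xi(t))$. Comparing coefficients gives the following standard facts (Giraitis and Surgailis, 1986). Wick products are multilinear, have mean zero, and factor over independent sets of variables. The expectation of a product of two Wick products is a sum over partitions of all their factors in which every block meets both products. Each partition contributes the product of the joint cumulants of its blocks.

A \emph{Wick sum} of degree $d\ge1$ is a variable
\[
Q=\sum_iw_i\wick{\textstyle\prod_{e=1}^d(B^eVs_e)_i},
\]
where the $s_e\in\R^2$ are fixed, and $w\in\R^n$ and $B^e\in\R^{n\times n}$ are non-random with $\|w\|=O(\sqrt n)$ and $\|B^e\|=O(1)$. For $b\subseteq\{1,\dots,d\}$, let $B^b$ be the Hadamard product of the $B^e$, $e\in b$, and let $s_b=(s_e)_{e\in b}$. The spectral norm is submultiplicative for the Hadamard product $\odot$, so $\|B^b\|=O(1)$.

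\begin{alemma}\label{l:wick}
Consider finitely many Wick sums of degree at most $p$, with $\E\|v_i\|^{2p}<\infty$.
\begin{enumerate}
\item[(i)] For any two of them, summing over the partitions $\mathcal P$ described above,
\begin{equation}\label{e:cov}
\E[Q\tilde Q]=\sum_{\mathcal P}\Bigl(\prod_{(b,\tilde b)\in\mathcal P}\kappa_{|b|+|\tilde b|}[s_b,\tilde s_{\tilde b}]\Bigr)\,w'\Bigl(\bigodot_{(b,\tilde b)\in\mathcal P}B^b(\tilde B^{\tilde b})'\Bigr)\tilde w=O(n).
\end{equation}
\item[(ii)] Suppose each sum has $\|w\|_\infty=o(\sqrt n)$, and has $B^1=I$ if $d=1$. Then the variables $Q/\sqrt n$ are jointly asymptotically normal along any subsequence on which their covariance matrix converges, with that limiting covariance.
\end{enumerate}
\end{alemma}

\begin{proof}
Part (i) is the partition formula combined with additivity of cumulants over the independent $v_j$.

For (ii), multilinearity and factorization write $Q$ as a sum, over partitions $\{b_1,\dots,b_m\}$ of $\{1,\dots,d\}$, of the forms
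\[
\sum_{j_1,\dots,j_m\text{ distinct}}\mathcal K(j_1,\dots,j_m)\prod_{l=1}^mf_{b_l}(v_{j_l}),\qquad
\mathcal K(j_1,\dots,j_m)=\sum_iw_i\prod_{l=1}^mB^{b_l}_{ij_l}.
\]
Here $f_b(v)=\wick{\prod_{e\in b}s_e'v}$ has mean zero and finite variance. The sum of squares of $\mathcal K$ over all indices is $w'(\bigodot_lB^{b_l}(B^{b_l})')w=O(n)$.

Let $m\ge2$. Split the $m$ indices into two non-empty sets and view $\mathcal K$ as a matrix. It equals $F_1'\diag(w)F_2$, where $F_1F_1'$ and $F_2F_2'$ are Hadamard products of matrices $B^b(B^b)'$. Its spectral norm is therefore $O(\|w\|_\infty)=o(\sqrt n)$. Deleting the entries with $j_l=j_{l'}$ either deletes rows or columns or subtracts a block diagonal part, so it at most doubles this norm. The bound $o(\sqrt n)$ thus survives the restriction to distinct indices. If $m=1$, then $\max_j|\mathcal K(j)|=O(\|w\|_\infty)$. This is immediate for $d=1$, and follows from the Cauchy--Schwarz inequality for $d\ge2$.

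The variance of each form is at most $m!\,\|\mathcal K\|_2^2\prod_l\E f_{b_l}^2$. By $L^2$ approximation, we may therefore suppose that the $f_b$ take finitely many values and have mean zero. Expand them in an orthonormal basis of their span. A linear combination of the $Q/\sqrt n$ is then a multilinear polynomial of bounded degree and variance in i.i.d.\ finitely valued orthonormal families. The influence of observation $j$, meaning the sum of the squared coefficients that involve $j$, is $o(1)$ uniformly in $j$ by the bounds above.

By the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem~3.18), such a polynomial has the same weak limits as the same polynomial in independent standard normals. The latter is a finite sum of multiple Wiener integrals. The norm of a non-trivial self-contraction of each symmetrized kernel is at most its Euclidean norm times the spectral norm of the corresponding matrix, and so is $o(1)$. Multiple integrals of distinct fixed orders with convergent variances and vanishing contractions converge jointly to independent normals (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Passing to further subsequences and using the Cram\'er--Wold device completes the proof.
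\end{proof}

Below, analytic means real-analytic, with complex values allowed.

\begin{alemma}\label{l:div}
Let $O$ be a convex open neighborhood of zero in a Euclidean space, and let $\ell$ be a linear map from that space onto $\R^d$. Let $f_1,f_2$ be analytic on $O$. Suppose $f_2(0)\neq0$, and $f_2$ does not vanish identically on $O\cap\ell^{-1}(t)$ for any $t\in\ell(O)$. If $f_1=(u\circ\ell)f_2$ as power series at zero for some formal series $u$, then $u$ is the Taylor series of an analytic function on $\ell(O)$, and the identity holds on $O$.
\end{alemma}

\begin{proof}
The series $u\circ\ell=f_1/f_2$ converges near zero. Hence $f_1(x)f_2(\bar x)=f_1(\bar x)f_2(x)$ for pairs near zero with $\ell x=\ell\bar x$. The set of all such pairs in $O\times O$ is a convex open subset of a linear space, so the equality extends to it by analyticity. We can therefore define $u(t)=f_1(x)/f_2(x)$ using any $x\in O\cap\ell^{-1}(t)$ with $f_2(x)\ne0$, and then $f_1=(u\circ\ell)f_2$ on $O$. If $\ell^+$ is a linear right inverse of $\ell$, then $u(\bar t)=(f_1/f_2)(x+\ell^+(\bar t-t))$ for $\bar t$ near $t$. So $u$ is analytic.
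\end{proof}

\begin{alemma}\label{l:kernel}
For each $q\ge2$ there is a symmetric density $\omega$ on $\R$, with finite $q$th moment and bounded $\omega'/\omega$, that has the following property. Let $\omega_\varepsilon$ be the density of $\varepsilon$ times a vector of $d$ independent draws from $\omega$, and $\hat\omega_\varepsilon$ its characteristic function. Let $G$ be a distribution on $\R^d$ with characteristic function $\varphi$. Let $\dot\varphi$ be smooth, with $\dot\varphi(0)=0$ and $\dot\varphi(-t)=\overline{\dot\varphi(t)}$. Then for small $|\delta|$, $(\varphi+\delta\dot\varphi)\hat\omega_\varepsilon$ is the characteristic function of a positive $C^1$ density $f_\delta=(1+\delta b)f_0$, where $b$ and $\nabla\log f_\delta$ are uniformly bounded.
\end{alemma}

\begin{proof}
Take an integer $N$ with $2N>q+1$, write $\operatorname{sinc}x=\sin(x)/x$, and let
\[
\omega(x)\propto\operatorname{sinc}^{2N}(x-\pi/4)+\operatorname{sinc}^{2N}(x+\pi/4).
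\]
Then $\omega(x)\asymp(1+|x|)^{-2N}$, the ratio $\omega'/\omega$ is bounded, and $\hat\omega_\varepsilon$ has compact support. Multiply $\dot\varphi$ by a smooth, even, compactly supported function that equals one on this support. The product is the Fourier transform of a real Schwartz function $u$ with $\int u=0$. Put $f_\delta=G*\omega_\varepsilon+\delta\,u*\omega_\varepsilon$.

The ratio $\omega_\varepsilon(x-y)/\omega_\varepsilon(x)$ and its reciprocal are bounded by a polynomial in $\|y\|$, uniformly in $x$. Hence $|u|*\omega_\varepsilon\le c_1\omega_\varepsilon\le c_2\,G*\omega_\varepsilon$ for some constants $c_1,c_2$. This bounds $b$. Since $\nabla\omega_\varepsilon/\omega_\varepsilon$ is bounded, it also bounds $\nabla\log f_\delta$ for small $|\delta|$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:moments}]
\emph{The matrices.} Assumption L gives $|\I|\ge cn$ and $R_{ii}^2\ge c$ on $\I$. By the Schur product theorem, $N_d\succeq c\,\diag(R_{ii}^{d-2})\succeq c^{d/2}I$ on the $\I\times\I$ block. Therefore $\|N_d^+\|$, $\|A\|$ and $\|B_d\|$ are bounded, and $\iota'N_d\iota/n$ is bounded away from zero. Further,
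\begin{equation}\label{e:facts}
\begin{gathered}
B_dW=0,\qquad B_d\Theta=N_d^+J\Theta,\qquad N_dB_d=JA,\qquad \iota'J=0,\\
RH=-\nu R,\qquad \|\diag(JA)\|=O(n^{-1/2}).
\end{gathered}
\end{equation}
The last relation holds because $A$ has a zero diagonal, so that $(JA)_{jj}=-(A'\iota)_j/|\I|$ on $\I$. It implies $\tr(JA)=O(1)$.

The absolute row sums of $N_d$ are at most one. Approximating $1/x$ on $[c^{d/2},1]$ within $\varepsilon$ by a polynomial gives $\|N_d^+m\|_\infty\le c_\varepsilon\|m\|_\infty+\varepsilon\|m\|$ for every $m$ supported on $\I$. So the entries of $B_d\Theta$ and $\tilde h_d$ are uniformly $o(\sqrt n)$.

\emph{Part (i).} Take the degree-$d$ part of \eqref{e:U}, multiply it by $n\,d!$, and form its inner product with $(s',s_0)'\in\R^3$. By the definition of Wick products, the result is $Q_1+Q_2$, where
\begin{equation}\label{e:Q}
Q_1=\sum_i(N_d^+m)_i\wick{(RVt)_i^d},\qquad Q_2=\sum_i\wick{(B_dVs)_i(RVt)_i^d},\qquad m=J(\Theta s+s_0h).
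\end{equation}
Such expressions span the coordinates of $nU(\kappa)$. Since $\tr H=0$, we also have $nU_0=L_1+L_2$, where
\[
L_1=2\sum_j\Theta_j'Cv_j,\qquad L_2=\sum_{j,l}H_{jl}\wick{v_j'Cv_l}.
\]
All four variables are linear combinations of Wick sums that satisfy the conditions of Lemma~\ref{l:wick}(ii). This proves (i).

\emph{The cumulant estimators.} Since $\sum_jR_{ij}^2\le1$, the Marcinkiewicz--Zygmund inequality bounds $\E\|\hat v_i\|^{2p}$ uniformly. The sums $\sum_jR_{ij}^{e+1}$ and $\sum_jB_{d,ij}R_{ij}^e$ are bounded for $e\ge1$, and $\E\|B_dY\|^2=O(n)$. Hence $U$, and the parts of $n^{-1}\sum_i\mathcal E_i$ of degree at most $2p$, are polynomials in the cumulants with $O_p(1)$ coefficients.

At the true $\kappa$, the degree-$d$ part of $n^{-1}\sum_i\mathcal E_i$ is a Wick sum divided by $n$. It is $O_p(n^{-1/2})$ for $d\le p$. For $d\le2p$ it is $o_p(1)$, by the following argument. Replace $v_i$ by a bounded mean-zero function of $v_i$ that is within $\varepsilon$ of it in $L^{2p}$. By the Marcinkiewicz--Zygmund and H\"older inequalities, the average changes by $O(\varepsilon)$ in $L^1$, and the new average is $O_p(n^{-1/2})$. Induction on $d$ now gives $\hat\kappa_d-\kappa_d=O_p(n^{-1/2})$ for $d\le p$, and $\hat\kappa_d-\kappa_d=o_p(1)$ for $d\le2p$.

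\emph{Part (ii).} Only $\kappa_2,\dots,\kappa_p$ enter $U$. Let $\tilde y_i(t)$ be the column vector in \eqref{e:U}. The derivative of \eqref{e:U} in a direction $\dot K$ is
\[
-\frac1n\sum_i\begin{pmatrix}\sum_jB_{d,ij}\nabla\dot K(R_{ij}t)\\0\end{pmatrix}\mathcal E_i-\frac1n\sum_i\Bigl(\sum_j\dot K(R_{ij}t)\Bigr)\tilde y_i(t)\,\mathcal E_i .
\]
At the true $\kappa$, its degree-$d$ part consists of Wick sums divided by $n$, plus non-random terms. The latter are multiples of $\tr(N_dB_d)/n$, $\iota'N_dB_d\Theta/n$ and $\iota'N_d\tilde h_d/n$. By \eqref{e:facts}, the first is $O(1/n)$ and the other two are zero. Thus
\begin{equation}\label{e:orth}
\E\nabla U(\kappa)=O(1/n),\qquad\nabla U(\kappa)=O_p(n^{-1/2}),
\end{equation}
and (ii) follows from a second-order Taylor expansion.

\emph{Part (iii).} By \eqref{e:cov}, each entry is a finite sum of polynomials in $(\kappa,C)$, each multiplied by a known bounded number, an entry of $w'\Theta/n$, or an entry of $\Theta'\Gamma\Theta/n$. Here $w$ and $\Gamma$ are known, $\|w\|=O(\sqrt n)$ and $\|\Gamma\|=O(1)$. The statistics $w'PY/n$ and $(Y'P\Gamma PY-\tr(P\Gamma)S)/n$ are unbiased for these quantities and have variance $O(1/n)$. Consistency of $\hat\kappa$ and $\hat C$ gives the result.
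\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gain}]
By \eqref{e:lin} and Lemma~\ref{l:moments},
\[
\hat\beta_{{\rm HMD},p}-\beta_n=U_0-\lambda_n'U(\kappa)+o_p(n^{-1/2}).
\]
The variance of the leading term, times $n$, is $\tilde\V_n-2\lambda_n'\gamma_n+\lambda_n'\Sigma_n\lambda_n=\V_{p,n}$. This proves (i).

For (ii) and (iii), suppose that $2\le d\le p-1$ and that all cumulants of order $3,\dots,d$ vanish. Fix $t$, and define
\[
u=\kappa_{d+1}[t^d,\cdot\,]\in\R^2,\qquad u_0=\tr\bigl(C\kappa_{d+2}[t^d,\cdot\,,\cdot\,]\bigr).
\]
I compute the covariances of the terms in \eqref{e:Q} with $L_1$ and $L_2$, using the partition formula and \eqref{e:facts}.

For $Q_1$ and $L_1$ there is a single block, and $\E[Q_1L_1]=2m'\Theta Cu$.

For $Q_1$ and $L_2$, the one-block partition contributes $u_0m'h$. In a two-block partition, the block sizes lie in $[2,d]$ and sum to $d+2$. Its contribution is zero unless $d=2$. In that case it is a multiple of
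\[
\sum_i(N_2^+m)_i(RHR)_{ii}=-\nu\,\iota'N_2N_2^+m=-\nu\,\iota'm=0,
\]
where I use $R_{ii}=(N_2\iota)_i$. So $\E[Q_1L_2]=u_0m'h$.

For $Q_2$, the one-block partitions contribute inner products of $\diag(JA)$ with the columns of $\Theta$ or with $h$. These are $O(1)$, and they are the only terms in $\E[Q_2L_1]$. In a two-block partition for $Q_2$ and $L_2$, the sizes lie in $[2,d+1]$ and sum to $d+3$. A non-zero contribution requires sizes $2$ and $d+1$. If the block of size two contains a factor $(RVt)_i$, the contribution is a multiple of
\[
\sum_{i,l}(RH)_{il}B_{d,il}R_{il}^{d-1}=-\nu\tr(JA)=O(1).
\]
The two partitions in which it contains $(B_dVs)_i$ contribute, in total,
\[
2s'\Omega Cu\sum_{i,l}(B_dH)_{il}R_{il}^d=2s'\Omega Cu\,\tr(JAH).
\]
Since $(AH)_{ii}=(1+\nu)P_{ii}$ on $\I$, we have $\tr(JAH)=n\tau_n+O(1)$, where $\tau_n=(1+\nu)\sum_{i\in\I}P_{ii}/n\ge c$.

Adding these terms gives
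\[
\frac1n\E[(Q_1+Q_2)(L_1+L_2)]=\frac1n(\Theta s+s_0h)'J(2\Theta Cu+u_0h)+2\tau_ns'\Omega Cu+O(1/n).
\]
Under normality, $u=0$ and $u_0=0$ for all $d$ and $t$. Then $\gamma_n\to0$, which proves (iii).

For (ii), let $d+1$ be the smallest order above two with a non-zero cumulant, and choose $t$ with $u\ne0$. Take $s=2Cu$ and $s_0=u_0$. Then $s\ne0$, because $C$ is non-singular. Write $Q_1+Q_2=n\lambda_*'U(\kappa)$, where the vector $\lambda_*$ depends on neither $n$ nor $\Theta$. The last display becomes
\begin{equation}\label{e:pos}
\lambda_*'\gamma_n=\frac1n\|J(\Theta s+s_0h)\|^2+\tau_ns'\Omega s+O(1/n)\ge c\,s'\Omega s+O(1/n).
\end{equation}
So $\|\gamma_n\|$ is bounded away from zero for large $n$. Since $\tilde\V_n-\V_{p,n}\ge\|\gamma_n\|^2/(\|\Sigma_n\|+c_0)$ and $\Sigma_n$ is bounded, (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bound}]
\emph{Step 1: the map $\chi$.} Let $c_i=(M_1)_{1i}/(M_1)_{11}$, so that $c_1=1$. Since $\sum_{i\ne1}c_i^2=1/(M_1)_{11}-1<1$, there is $\bar c\in(0,1)$ with
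\begin{equation}\label{e:ci}
\sum_{i\ne1}c_i^2\le\bar c^2,\qquad\text{and hence}\qquad\sum_ic_i^d\ge1-\bar c^2\quad\text{for }d\ge2 .
\end{equation}
For a group of type 1, the $d$th cumulant of $\sum_ic_iX_i$, where $X_i'$ is the $i$th row of $X$, is $\kappa_d\sum_ic_i^d$. This recovers $\kappa_2,\dots,\kappa_p$. Next, $\beta$ solves
\[
\tr\cov_1(Z_1'y,Z_1'x)-k_1\Omega_{12}=\beta\,\bigl(\tr\var_1(Z_1'x)-k_1\Omega_{22}\bigr),
\]
and the bracket on the right equals the trace of the variance of $G_1$, which is positive. The intercept, if present, solves $\E_1Z_1'(y-x\beta)=\psi Z_1'\iota$. Finally, the cumulants of $G_r$ are those of $Z_r'x$ minus those of its error term, which are now known.

These identities follow from \eqref{e:cf} read as a formal series, so they hold for every $\theta$ near the base point. They define a smooth $\chi$ with $\chi\circ\mu$ equal to the identity. In particular, $D$ has full column rank. The matrix $\Delta$ is non-singular because $X$ has a density on $\mathcal X_r$.

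\emph{Step 2: part (i).} The objects $D$, $\Delta$ and $\V_p$ are continuous in $\beta$ and the moments up to order $2p$. For small $\eta$, the conclusions of Step 1 therefore hold uniformly over the neighborhood.

Take any sequence of parameter values in $\mathcal B_n(q,\eta)$. Since $q>2p$, it has a subsequence along which $\bar\beta$ converges, and $\bar F$ and the $G_{r,n}$, $r\le p$, converge weakly and in their first $2p$ moments. In this step, evaluate all population objects at that limit. The Lyapunov theorem gives $\sqrt n(\hat\mu-\mu(\theta_n))\Rightarrow\mathcal N(0,\Delta_0)$, where $\Delta_0$ has blocks $\E_r\var(\phi_r\mid\pi)/\rho_r$. The law of large numbers gives $\hat\Delta\to_p\Delta$. Hence $\tilde\theta-\theta_n=O_p(n^{-1/2})$, and
\[
\hat\beta_{{\rm GMD},p}-\bar\beta=\lambda'(\hat\mu-\mu(\theta_n))+o_p(n^{-1/2}),\qquad\lambda=\Delta^{-1}D(D'\Delta^{-1}D)^{-1}e_1 .
\]
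The function $\E[\phi_r\mid\pi]$ is a polynomial in $\pi$. Its non-constant coefficients form the columns of $D$ that correspond to the moments of $G_r$. Since $D'\lambda=e_1$, the block $\lambda_r$ makes $\lambda_r'\E[\phi_r\mid\pi]$ constant in $\pi$. Therefore $\lambda'\Delta_0\lambda=\lambda'\Delta\lambda=\V_p$. This proves the claim about the $t$-statistic. Letting $\eta\downarrow0$ and using continuity of $\V_p$ proves the claim about risk.

\emph{Step 3: a least favorable direction.} Return to the base point. Part (ii) is trivial if $\V^*=0$, so suppose $\V^*>0$. At order $p$, let $\dot\theta^{(p)}=(D'\Delta^{-1}D)^{-1}e_1/\V_p$, whose first coordinate is one. With $D_r$ denoting the rows of $D$ for type $r$, put
\[
g_r^{(p)}=(D_r\dot\theta^{(p)})'\var_r(\phi_r)^{-1}(\phi_r-\E_r\phi_r)
\]
for $r\le p$, and $g_r^{(p)}=0$ otherwise. Then
\begin{equation}\label{e:gp}
\E_rg_r^{(p)}=0,\qquad\E_r[g_r^{(p)}\phi_r]=D_r\dot\theta^{(p)}\quad(r\le p),\qquad\sum_r\rho_r\E_r(g_r^{(p)})^2=1/\V_p .
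\end{equation}
A subsequence of $(g_r^{(p)})_r$ converges weakly in the Hilbert space with this squared norm. Its limit $(g_r)_r$ satisfies $\E_rg_r=0$ and $\sum_r\rho_r\E_rg_r^2\le1/\V^*$.

For fixed $p_0$, the moments used at order $p_0$ depend only on the parameters used at order $p_0$, and their Jacobian has full column rank. By \eqref{e:gp}, each coordinate of $\dot\theta^{(p)}$ therefore converges along the subsequence. Form series $\dot\varphi_0$ and $\dot\varphi_r$ from the limits, in the same way that $\varphi_0$ and $\varphi_r$ are formed from moments. They have zero constant terms, satisfy $\dot\varphi(-t)=\overline{\dot\varphi(t)}$, and the linear term of $\dot\varphi_0$ respects the mean restriction. Differentiating \eqref{e:cf} gives, as formal series on $\mathcal X_r$ and with $s=Z_r'\Lambda a$,
\begin{equation}\label{e:formal}
\E_r[g_re^{\ii\langle\Lambda,X\rangle}]=\bigl[\nabla\varphi_r(s)'Z_r'\Lambda e_1+\dot\varphi_r(s)\bigr]\prod_i\varphi_0(\Lambda_i)+\varphi_r(s)\sum_i\dot\varphi_0(\Lambda_i)\prod_{l\ne i}\varphi_0(\Lambda_l).
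\end{equation}
Call the left-hand side $\Phi_r(\Lambda)$. By the exponential moments and the Cauchy--Schwarz inequality, $\Phi_r$, $\varphi_0$ and $\varphi_r$ are analytic everywhere on their real domains.

\emph{Step 4: the formal series are analytic.} On $\mathcal Y=\{\Lambda:M_1\Lambda=\Lambda\}$ we have $Z_1'\Lambda=0$, so \eqref{e:formal} reads
\begin{equation}\label{e:resid}
\Phi_1(\Lambda)=\sum_i\dot\varphi_0(\Lambda_i)\prod_{l\ne i}\varphi_0(\Lambda_l).
\end{equation}
Set $\Lambda_i=c_it$ and divide by $\prod_i\varphi_0(c_it)$. This shows that $\sum_i(\dot\varphi_0/\varphi_0)(c_it)$ converges near zero. Its degree-$d$ part is that of $\dot\varphi_0/\varphi_0$ multiplied by $\sum_ic_i^d$. By \eqref{e:ci}, $\dot\varphi_0$ converges near zero.

Suppose $\dot\varphi_0$ extends analytically to the open ball of radius $\varrho$. Apply Lemma~\ref{l:div} with $\ell(\Lambda)=\Lambda_1$ and
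\[
O=\{\Lambda\in\mathcal Y:\|\Lambda_1\|<\varrho/\bar c,\ \|\Lambda_i\|<\varrho\text{ for }i\ne1\}.
\]
Let $f_1$ be $\Phi_1$ minus the terms with $i\ne1$ in \eqref{e:resid}, and let $f_2=\prod_{l\ne1}\varphi_0(\Lambda_l)$. The points $\Lambda_i=c_it$ show that $\ell(O)$ is the ball of radius $\varrho/\bar c$. Rows $1$ and $l\neq1$ of $M_1$ are linearly independent, because
\[
(M_1)_{1l}^2\le(M_1)_{11}\bigl(1-(M_1)_{11}\bigr)<\tfrac14<(M_1)_{11}(M_1)_{ll}.
\]
Hence $\Lambda_l$ ranges over an open subset of $\R^2$ on each fiber $O\cap\ell^{-1}(t)$. Every factor of $f_2$ is thus a non-zero analytic function on the fiber, which is connected, and so is their product. The lemma extends $\dot\varphi_0$ to radius $\varrho/\bar c$. By iteration, it extends to $\R^2$.

Now apply Lemma~\ref{l:div} to \eqref{e:formal}, with $O=\mathcal X_r$, $\ell(\Lambda)=Z_r'\Lambda a$, $u=\dot\varphi_r$ and $f_2=\prod_i\varphi_0(\Lambda_i)$. Since $(M_r)_{ii}>0$, each $\Lambda_i$ ranges over $\R^2$ on every fiber. So $\dot\varphi_r$ is analytic on $\R^{k_r}$, and \eqref{e:formal} holds pointwise on $\mathcal X_r$.

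\emph{Step 5: a submodel.} Fix $q$ and $\eta$, and take $\omega$ from Lemma~\ref{l:kernel}. For small $\varepsilon>0$ and an integer $\bar r\ge q$, define $F_\delta$ and $G_{r,\delta}$, $r\le\bar r$, by the characteristic functions
\[
(\varphi_0+\delta\dot\varphi_0)\,\hat\omega_\varepsilon\qquad\text{and}\qquad(\varphi_r+\delta\dot\varphi_r)\,\hat\omega_{\varepsilon^2}.
\]
Let the slope be $\beta+\delta$ and the error distribution be $F_\delta$, which obeys the mean restriction. For types $r\le\bar r$, draw the $\pi_j$ independently from $G_{r,\delta}$. For the other types, set $\pi_j=0$ and $\Psi_j=0$.

For $r\le\bar r$, the joint density of $(\pi_j,Y_j-W_r\Psi_j)$ is positive and $C^1$ in $\delta$, with a logarithmic derivative bounded by a multiple of $1+\|\pi_j\|$. Its information is finite and continuous in $\delta$, so it is differentiable in quadratic mean (van der Vaart, 1998, Lemma~7.6). This property passes to the statistic $X_j$. Let $\dot l_r$ be its score at $\delta=0$.

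At $\delta=0$, $X_j$ is distributed as the projection $X^\varepsilon$ of $X+\varepsilon^2Z_r\zeta a'+\varepsilon\Upsilon$ on $\mathcal X_r$. Here $X$ has the base distribution, and the entries of $\zeta\in\R^{k_r}$ and $\Upsilon\in\R^{n_r\times2}$ are independent draws from $\omega$. Let
\[
z_r=-\varepsilon\sum_i(Z_r\zeta)_i\,(\omega'/\omega)(\Upsilon_{i1}).
\]
Differentiating the characteristic function of $X_j$ at $\delta=0$ and using \eqref{e:formal} gives
\begin{align*}
\E[\dot l_r(X^\varepsilon)e^{\ii\langle\Lambda,X^\varepsilon\rangle}]
&=\Phi_r(\Lambda)\,\hat\omega_{\varepsilon^2}(s)\prod_i\hat\omega_\varepsilon(\Lambda_i)+\E\bigl[\ii\varepsilon^2\zeta'Z_r'\Lambda e_1\,e^{\ii\langle\Lambda,X^\varepsilon\rangle}\bigr]\\
&=\E\bigl[(g_r(X)+z_r)\,e^{\ii\langle\Lambda,X^\varepsilon\rangle}\bigr].
\end{align*}
The second line integrates by parts in each $\Upsilon_{i1}$. By uniqueness of Fourier transforms, $\dot l_r=\E[g_r(X)+z_r\mid X^\varepsilon]$.

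We have $\E z_r^2=c_\omega^2\varepsilon^2k_r$ for a constant $c_\omega$ that depends only on $\omega$, and $\sum_r\rho_rk_r\le1$. Consider the experiment that observes $X_j$ for types $r\le\bar r$ and $Y_j$ for the rest. It consists of finitely many independent i.i.d.\ samples, so it is locally asymptotically normal. Its information per observation is at most
\[
\bar I=\bigl((\V^*)^{-1/2}+c_\omega\varepsilon\bigr)^2+\|b\|_\infty^2\sum_{r>\bar r}\rho_rn_r,
\]
where $b$ is the bounded score of $F_\delta$, which does not depend on $\bar r$.

\emph{Step 6: part (ii).} Give the $\Psi_j$ of types $r\le\bar r$ independent centered normal priors. Let their variances grow so fast with $n$ that replacing every $W_r'Y_j$ by $W_r'W_r\Psi_j$ changes the joint law of the data by $o(1)$ in total variation, uniformly in small $\delta$. Up to $o(1)$ in risk, any $\hat\beta_n$ is then a randomized estimator in the experiment of Step 5.

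The H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem~3.11.5) states that in a locally asymptotically normal experiment with information at most $\bar I$, every such estimator satisfies
\[
\sup_{\mathcal U}\ \liminf_{n\to\infty}\ \max_{u\in\mathcal U}\ \E_{\delta=u/\sqrt n}\,L\bigl(\sqrt n(\hat\beta_n-\beta)-u\bigr)\ge\mathcal R(1/\bar I),
\]
where the supremum is over finite sets $\mathcal U\subset\R$.

Take $\varepsilon$ small enough that $d_q(F_0,F)<\eta/2$ and $d_q(G_{r,0},G_r)<\eta/2$ for $r\le q$. As $\delta\to0$, $d_q(F_\delta,F_0)\to0$. By the law of large numbers and contiguity, $d_q(G_{r,n},G_{r,0})\to_p0$ under $\delta=u/\sqrt n$. The randomly drawn parameter therefore lies in $\mathcal B_n(q,\eta)$ with probability tending to one. Since $L$ is bounded, each expectation in the last display is at most the maximal risk over $\mathcal B_n(q,\eta)$, plus $o(1)$. Let $\bar r\to\infty$ and then $\varepsilon\to0$. Then $\bar I\to1/\V^*$, which proves (ii).
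\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:compare}]
Take $p$ at least as large as the number of types, and draw the $\pi_j$ independently from the $G_r$. Let $Q$ be a polynomial in the $X_j$ of degree at most $p$. Its mean is a polynomial in $\theta$. By \eqref{e:gp} and independence across groups, the derivative $\dot Q$ of this mean in the direction $\dot\theta^{(p)}$ equals the covariance of $Q$ with $\sum_jg^{(p)}_{r(j)}(X_j)$, where $r(j)$ is the type of group $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cr}
\V^*\le\V_p\le\liminf_n\,n\var(Q)/\dot Q^2 .
\end{equation}

For (i), take $p$ also so large that $\kappa_d\ne0$ for some $3\le d\le p$. Assumption L holds with $\I$ equal to the union of the groups of type 1. Let $Q=\tr(C\hat\Xi)-\varepsilon\lambda_*'U(\kappa)$, where $C$ is the matrix for EMD, and $C$ and $\kappa$ are held at their base values.

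The mean of the first term is $a'Ca\,\E\,\Xi_{22,n}$, and its derivative tends to one by \eqref{e:C}. The statistic $U$ has mean zero whenever it is evaluated at the true cumulants, so the derivative of the mean of the second term is $O(1/n)$ by \eqref{e:orth}. Thus $\dot Q\to1$. Since $Q$ has mean zero given the $\pi_j$,
\[
n\var(Q)=\E\tilde\V_n-2\varepsilon\,\E\lambda_*'\gamma_n+\varepsilon^2\,\E\lambda_*'\Sigma_n\lambda_* .
\]
The first term tends to $\V_{\rm EMD}$, because $\tilde\V_n$ is affine in $\Xi_n$ and $\Theta'h/n$. The last expectation is bounded by \eqref{e:cov}. The middle one is bounded away from zero by \eqref{e:pos}, whose remainder is at most a constant times $(1+\|\Theta\|/\sqrt n)/n$. Choosing $\varepsilon$ small in \eqref{e:cr} proves (i).

For (ii), center $f$ so that $\E f(\epsilon_i)=0$, take $p>\deg f$, and let
\[
Q=\frac1n\sum_if(y_i-x_i\beta)(Hx)_i .
\]
In this design $H$ has a zero diagonal and $H\iota=0$. Hence $\E Q=0$ at slope $\beta$ for all error and coefficient distributions, and $\dot Q\to\Xi_{22}\,\E f'(\epsilon_i)$. By independence, $n\var(Q)\to\var(f(\epsilon_i))(\Xi_{22}+\tau\Omega_{22})$, where $\tau=\lim\tr(H^2)/n$. Since $h=0$ and $\cov(\epsilon_i,v_{2i})=0$, the variance formula in Koles\'ar (2018, Section~4.2) reduces to $\V_{\rm EMD}=\var(\epsilon_i)(\Xi_{22}+\tau\Omega_{22})/\Xi_{22}^2$. The claim follows from \eqref{e:cr}.
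\end{proof}

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anatolyev, S. (2013). Instrumental variables estimation and inference in the presence of many exogenous regressors. \emph{Econometrics Journal}, 16.

Anderson, T.\,W., Kunitomo, N. and Matsushita, Y. (2010). On the asymptotic optimality of the LIML estimator with possibly many instruments. \emph{Journal of Econometrics}, 157.

Bekker, P.\,A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62.

Bekker, P.\,A. and van der Ploeg, J. (2005). Instrumental variable estimation based on grouped data. \emph{Statistica Neerlandica}, 59.

Bickel, P.\,J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. \emph{Annals of Statistics}, 15.

Cattaneo, M.\,D., Crump, R.\,K. and Jansson, M. (2012). Optimal inference for instrumental variables regression with non-Gaussian errors. \emph{Journal of Econometrics}, 167.

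Cattaneo, M.\,D., Jansson, M. and Newey, W.\,K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association}, 113.

Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory}, 25.

Erickson, T., Jiang, C.\,H. and Whited, T.\,M. (2014). Minimum distance estimation of the errors-in-variables model using linear cumulant equations. \emph{Journal of Econometrics}, 183.

Geary, R.\,C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy A}, 47.

Giraitis, L. and Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}. Birkh\"auser.

Hahn, J. (2002). Optimal inference with many instruments. \emph{Econometric Theory}, 18.

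Hartley, H.\,O., Rao, J.\,N.\,K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association}, 64.

Im, K.\,S. and Schmidt, P. (2008). More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares. \emph{Journal of Econometrics}, 144.

Kagan, A.\,M., Linnik, Yu.\,V. and Rao, C.\,R. (1965). On a characterization of the normal law based on a property of the sample average. \emph{Sankhy\=a A}, 27.

Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics}, 204. arXiv:1504.02911.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171.

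Newey, W.\,K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{Journal of Econometrics}, 38.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability}, 33.

Peccati, G. and Tudor, C.\,A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}. Springer.

S{\o}lvsten, M. (2020). Robust estimation with many instruments. \emph{Journal of Econometrics}, 214.

van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.

van der Vaart, A.\,W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A.\,W. and Wellner, J.\,A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\end{document}
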